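# Robust Federated Learning: The Price of Node-Specific Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust federated learning framework of Reisizadeh, Farnia, Pedarsani and Jadbabaie, a common model is trained against a separate adversary at each of $n$ nodes. The adversaries' gradient noise enters their convergence bound without a factor $1/n$. We determine, up to absolute constants, how far this bound can be improved for nonconvex-PL losses. Suppose that for each $k$ the nodes can be divided into $k$ groups within which the gradients differ by $\zeta_k$. The optimal squared stationarity error after $T$ iterations is then of order

$$
\frac{\kappa L\Delta}{T}+\kappa\min_{1\le k\le n}\Big\{\zeta_k^2+\sigma\sqrt{\frac{kL\Delta}{nT}}\Big\},
$$

capped at $L\Delta$. Here $L$ is the smoothness, $\kappa$ the condition number, $\Delta$ the initial gap and $\sigma^2$ the noise variance. The lower bound holds for all randomized algorithms with unlimited communication. In particular, at accuracy $\epsilon$ there is a threshold at heterogeneity $\epsilon/\sqrt\kappa$. Below it, $n$ nodes give a linear speedup. Above it, no number of nodes improves on one node by more than a constant factor, even if all nodes have the same clean loss and the same robust loss.

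## 1 Introduction

*Federated learning* trains a common model on data held by many devices. One of its attractions is *linear speedup*: averaging the stochastic gradients of $n$ nodes divides their variance by $n$. In ordinary minimization with frequent communication, this holds however different the nodes are.

To protect against device-dependent distortions, Reisizadeh et al. (2020) introduced `FLRA`, in which every node has its own adversary choosing an affine shift of its data. Their Theorem 2 bounds the stationarity error of a gradient descent ascent method, `FedRobust`, when the inner problems satisfy the Polyak-Łojasiewicz (PL) condition. With communication at every iteration, the variance of the model gradients is divided by $n$ in this bound, but that of the adversaries' gradients is not. The bound is at best of order $\kappa^2\sigma\sqrt{L\Delta/T}$, whatever the number of nodes.

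There are reasons to hope for more. Only the common model is returned, and independent errors of different adversaries might cancel in its gradient. Similar nodes might also help one another to find their worst-case shifts. We show that, in the worst case, the only gain comes from letting nearly identical nodes share an adversary. Our contributions are as follows:

- We prove a lower bound for all randomized algorithms that is tight in the number of nodes, the heterogeneity, the condition number, the noise and the number of iterations simultaneously.
- We attain it with a proximal descent ascent method that keeps one adversary per group of nodes.
- We deduce that the leading term of the `FedRobust` guarantee can be improved by a factor $\kappa$, and by no unbounded function of $n$. This persists when all nodes have the same worst-case shift. The absence of speedup also persists for well-conditioned, strongly concave inner problems.

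### 1.1 Related work

The closest results concern (i) federated methods and (ii) oracle lower bounds.

Sharma et al. (2022) obtain linear speedup, with $O(\kappa^4/(n\epsilon^4))$ gradients per node, when there is one shared adversary and the *average* loss is PL. Yashwanth et al. (2026) study node-specific adversaries and observe that the adversaries' noise is not averaged in their upper bounds. In personalized learning, Chen et al. (2021) and Even et al. (2022) prove tradeoffs between pooling and local training that resemble ours in shape. There, each node must return its own accurate parameter. Here no local parameter is returned, and all nodes in our hard instances have the same robust objective.

For one node, Yang et al. (2022) obtain $O(\kappa\epsilon^{-2}+\kappa^2\epsilon^{-4})$ gradients by proximal smoothing. Our upper bound adapts their approach and the potential function of J. Zhang et al. (2020). Pan and Li (2026) prove that $\kappa\epsilon^{-2}$ is optimal for deterministic methods. Stochastic lower bounds for strongly concave inner problems are given by Zhou (2026), S. Zhang et al. (2026) and Wu et al. (2026). Like ours, Zhou's construction has an exact primal oracle and hides information in a dual gradient of size $\epsilon/\sqrt\kappa$. These bounds count queries to one oracle, so they leave room for a speedup by a factor $n$.

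We use the chain method of Carmon et al. (2020) and Arjevani et al. (2023), with random hidden directions as in Woodworth and Srebro (2016). Nesting dual chains in a primal chain is due to Li et al. (2021) and S. Zhang et al. (2021). PL chains of length $\kappa$ appear in Yue et al. (2023) and Pan and Li (2026). Our additional ingredient is a chain in which every link must be opened with a group-specific key, and each key is switched off after use. This prevents cooperation while keeping the nodes almost identical.

## 2 Federated Learning Scenario

Node $i$ has a loss $f^i(w,\psi)$, where $w$ is the model and $\psi$ is the adversary's variable. Both are unconstrained. The objective is

$$
\Phi(w)=\frac1n\sum_{i=1}^n\Phi^i(w),\qquad \Phi^i(w)=\max_\psi f^i(w,\psi).
$$

In `FLRA`, $\psi=(\Lambda-I,\delta)$ describes the shift $x\mapsto\Lambda x+\delta$, and $f^i$ is the loss on the shifted data minus $\lambda\|\psi\|^2$. For a set $G$ of nodes, write $f^G=|G|^{-1}\sum_{i\in G}f^i$. Let $\bar f$ be the average over all nodes.

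In each of $T$ iterations, an algorithm chooses one point for every node $i$ and receives a stochastic gradient of $f^i$ there. The points and the output $\hat w$ may be arbitrary measurable functions of a random seed and all earlier answers at all nodes. Communication is therefore free. This model includes `FedRobust` with any number of local updates.

We measure stationarity by $\|\nabla\Phi(w)\|^2$ and by the squared gradient of the Moreau envelope (Davis and Drusvyatskiy, 2019). For $L$-smooth losses, the latter is

$$
\mathcal G(w)=\|\nabla\Phi(w^+)\|^2=4L^2\|w-w^+\|^2,\qquad w^+=\arg\min_{w'}\{\Phi(w')+L\|w'-w\|^2\}.
$$

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 The Proposed `GroupRobust` Algorithm

The method keeps one adversary $\psi^G$ for each group $G$ in a partition of the nodes. Singleton groups give the adversaries of `FedRobust`. A single group gives one perturbation for the whole network.

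> **Algorithm 1: `GroupRobust`**
>
> **Input:** a partition, step-size $\eta$, phase length $m$, number of phases $K$.
>
> Set $w=z_0=0$ and $\psi^G=0$ for all $G$. For $j=0,\dots,K-1$:
>
> 1. Repeat $m$ times: each node $i\in G$ queries $(w,\psi^G)$, and then
> $$w\leftarrow w-2\eta\Big(\frac1n\sum_i\tilde\nabla_wf^i+2L(w-z_j)\Big),\qquad \psi^G\leftarrow\psi^G+\frac{\eta}{|G|}\sum_{i\in G}\tilde\nabla_\psi f^i.$$
> 2. Set $z_{j+1}=w$.
>
> **Output:** $z_j$ for a uniformly random $j<K$, or $0$ if $K=0$.

Larger groups reduce the noise, but their average loss need not be PL. The analysis therefore compares the iterates directly with the original objective $\Phi$.

## 4 Theoretical Guarantees: Convergence, Lower Bound and Speedup

We first state the convergence guarantee, then the matching lower bound, and finally their consequences.

### 4.1 Optimization guarantees

**Assumption 1 (Lipschitz gradients and initialization).** Each $\nabla f^i$ is $L$-Lipschitz. The quantities $\Phi(0)-\inf\Phi$, $\Phi(0)-\bar f(0,0)$ and $\|\nabla_w\bar f(0,0)\|^2/L$ are at most $\Delta$.

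**Assumption 2 (Stochastic gradients).** Given the past, the nodes' answers are independent and unbiased, and each has variance at most $\sigma^2$.

**Assumption 3 (PL condition).** The maxima $\Phi^i(w)$ are attained, and $\|\nabla_\psi f^i\|^2\ge2\mu(\Phi^i-f^i)$ everywhere. We write $\kappa=L/\mu$ and take $\kappa\ge2$.

This is Assumption 4(ii) of Reisizadeh et al. with $\mu=n\mu_2$. Under Assumptions 1 and 3, $\nabla\Phi$ exists and is $2\kappa L$-Lipschitz (Nouiehed et al., 2019, Lemma A.5).

**Assumption 4 (Heterogeneity profile).** Let $\infty\ge\zeta_1\ge\dots\ge\zeta_n=0$. For each $k$, the algorithm is given a partition into at most $k$ groups, each of which satisfies

$$
\frac1{|G|}\sum_{i\in G}\|\nabla f^i(w,\psi)-\nabla f^G(w,\psi)\|^2\le\zeta_k^2\qquad\text{for all }w,\psi.
$$

Taking $\zeta_k=\infty$ for $k<n$ imposes no restriction. Taking $\zeta_k=\zeta$ for $k<n$ gives the usual bounded-heterogeneity assumption, and requires only the two trivial partitions. Define

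$$
\mathcal R=\frac{\kappa L\Delta}{T}+\kappa\rho,\qquad \rho=\min_{1\le k\le n}\Big\{\zeta_k^2+\sigma\sqrt{\frac{kL\Delta}{nT}}\Big\}.
$$

**Theorem 1 (Upper bound).** *Under Assumptions 1–4, `GroupRobust` with suitable inputs uses at most $T$ iterations and satisfies*

$$
\mathbb E\,\mathcal G(\hat w)\le C\min\{L\Delta,\mathcal R\}.
$$

*If $T\ge C\kappa\log\kappa$, then $T$ further iterations produce a point $w$ with*

$$
\mathbb E\|\nabla\Phi(w)\|^2\le C\mathcal R+\frac{C\kappa^4\sigma^2\log\kappa}{T}.
$$

*Proof.* See Appendix B. ∎

### 4.2 Lower bound

**Theorem 2 (Lower bound).** *Fix $n,T\ge1$, $L,\Delta>0$, $\sigma\ge0$, $\kappa\ge2$ and a profile $(\zeta_k)$. There are dimensions in which, for every algorithm, some instance satisfying Assumptions 1–4 has*

$$
\min\big\{\mathbb E\,\mathcal G(\hat w),\ \mathbb E\|\nabla\Phi(\hat w)\|^2\big\}\ge c\min\{L\Delta,\mathcal R\}.
$$

*The instance has the following further properties, where $\kappa_0>2$ is an absolute constant.*

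1. *The model gradients are exact. The noise in $\nabla_\psi f^i$ is additive, isotropic and Gaussian.*
2. *Neither $f^i(\cdot,0)$ nor $\Phi^i$ depends on $i$.*
3. *If $\kappa\ge\kappa_0$, then for every $w$ the functions $f^i(w,\cdot)$ have the same unique maximizer.*
4. *If $\kappa<\kappa_0$, then $f^i=\ell^i-\lambda\|\psi\|^2$, where $\nabla_\psi\ell^i$ is $(\lambda/2)$-Lipschitz in $\psi$.*

*Proof.* See Appendix C. ∎

The theorems match for $\mathcal G$ at all parameter values. For $\|\nabla\Phi\|^2$, they match once the additional $O(1/T)$ term in Theorem 1 is at most $\mathcal R$. By property 2, the non-iid degree $\rho_f$ of Reisizadeh et al. is zero.

For large $\kappa$, the instance for accuracy $\epsilon$ is a chain of about $\kappa L\Delta/\epsilon^2$ links. To pass a link, some group must learn its own random key from a gradient of size $\epsilon/\sqrt\kappa$. This takes about $\kappa\sigma^2/\epsilon^2$ queries *by that group*. Early success is exponentially unlikely, so many groups trying in parallel gain nothing. For singleton groups, the required dimension grows only logarithmically with $n$.

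### 4.3 Consequences for speedup

**Bounded heterogeneity.** If $\zeta_k=\zeta$ for $k<n$, then

$$
\mathcal R\asymp\frac{\kappa L\Delta}{T}+\kappa\sigma\sqrt{\frac{L\Delta}{nT}}+\kappa\min\Big\{\zeta^2,\ \sigma\sqrt{\frac{L\Delta}{T}}\Big\}.
$$

Hence, for $\epsilon^2\le cL\Delta$, the optimal number of iterations for $\mathbb E\,\mathcal G\le\epsilon^2$ is of order

$$
\frac{\kappa L\Delta}{\epsilon^2}+\frac{\kappa^2L\Delta\sigma^2}{\epsilon^4}\times
\begin{cases}1/n,&\zeta\le c\epsilon/\sqrt\kappa,\\ 1,&\zeta\ge C\epsilon/\sqrt\kappa.\end{cases}
$$

Apart from the deterministic term, the optimal error first decreases with linear speedup. It then stays at order $\kappa\zeta^2$ while $T$ grows by a factor $n$, and finally follows the single-node rate.

**Intermediate profiles.** The profile $\zeta_k=k^{-1/d}$ for $k<n$ models devices that vary in $d$ characteristics, such as brightness and contrast. With the other parameters fixed, the optimal error over this profile class is of order

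$$
T^{-1}+\min\{(nT)^{-2/(d+4)},\ T^{-1/2}\}.
$$

**A shared adversary.** Property 3 gives $\Phi=\max_\psi\bar f(\cdot,\psi)$. For $\kappa\ge\kappa_0$, the lower bound therefore also applies to the formulation with one shared adversary. The linear speedup of Sharma et al. (2022) becomes impossible if their PL assumption on the average is replaced by PL at every node.

These are worst-case statements for the stochastic gradient oracle above. The hard losses have the penalized form used in `FLRA`, but they are not neural networks on affinely shifted data. Methods that exploit such structure, or reuse one sample at several points, are not covered.

# Appendices

## A Preliminaries and Useful Lemmas

The lemmas below are proved in Appendix D.

### A.1 A potential function

For the upper bound, divide the losses by $L$, so that $L=1$ and $\mu=1/\kappa$. Fix the partition for some $k$. For $\Psi=(\psi^G)_G$, define

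$$
g(w,\Psi)=\sum_G\frac{|G|}n f^G(w,\psi^G),\qquad F_z=g+\|w-z\|^2,\qquad d_z(\Psi)=\min_wF_z(w,\Psi),
$$

$$
P(z)=\Phi(z^+)+\|z^+-z\|^2,\qquad E_z=(F_z-d_z)+(P(z)-d_z).
$$

Both terms of $E_z$ are nonnegative, the second because $g\le\Phi$.

**Lemma 1.** *We have $\|w-z^+\|^2\le4E_z(w,\Psi)$ and $E_{z'}\le2E_z+C\|z-z'\|^2$. There is an absolute $c_0>0$ such that, for $\eta\le c_0$, any $m$ iterations with center $z$ satisfy*

$$
\mathbb E\,E_z^{\rm end}\le e^{-\eta m/\kappa}E_z^{\rm start}+C\kappa\big(\zeta_k^2+\eta k\sigma^2/n\big).
$$

### A.2 The hard instance

Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define the *cutoffs*

$$
q(x)=\chi(4\|x\|),\qquad p(x)=\chi(8\|x\|),\qquad b(x)=\chi(16\|x\|).
$$

Their first two derivatives are bounded independently of the dimension. Their gradients are nonpositive multiples of $x$.

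Let $h(t)=\int_{-\infty}^t\chi(|t'|/R_0)\,dt'$, with $R_0\ge2$ an absolute constant large enough that $|h''|\le1/8$. Put $B=\sup h$. For a unit vector $u$, the function

$$
W_u(x)=h(\langle u,x\rangle)-\tfrac12\|x\|^2
$$

is $\frac78$-strongly concave with maximizer $u$. Taking the inner product with $u-x$ gives

$$
\|\nabla W_u(x)+t(u-x)\|\ge\tfrac78\|x-u\|\qquad(t\ge0).\tag{1}
$$

The same inequality holds for a sum of such functions on separate blocks.

For sequences of blocks $x=(x_j)$ and $u=(u_j)$, define the *gates*

$$
a_j(x;u)=b(x_{<j}-u_{<j})\,\big(1-p(x_j-u_j)\big),
$$

where the first factor is $1$ for $j=1$. A gate $a_j$ vanishes with all its derivatives unless $j$ is the first index with $\|x_j-u_j\|>1/8$. Thus at most one gate is active at any point.

**The outer chain.** Let $w=(w_1,\dots,w_S)$ have blocks in $\mathbb R^D$, and let $v_1,\dots,v_S$ be unit vectors. Put $\alpha_s=a_s(w;v)$ and $\beta_s=B-h(\langle v_s,w_s\rangle)$. Define

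$$
\Phi_0(w)=\tfrac12\|w\|^2-\sum_s\big[1-(1-p(w_s-v_s))^2\big]h(\langle v_s,w_s\rangle),
$$

$$
\Phi_\star(w)=\Phi_0(w)-\sum_s\alpha_s^2\,h(\langle v_s,w_s\rangle).
$$

**Lemma 2.** *The functions $\Phi_0,\Phi_\star$ are $C$-smooth, and $\Phi_\star(0)-\inf\Phi_\star\le SB$. If $\|w_S-v_S\|>1/8$, then $\|\nabla\Phi_\star(w)\|\ge1/20$.*

**The inner chain.** Let $N$ be even and $X=(x_1,\dots,x_N,y)\in(\mathbb R^D)^N\times\mathbb R^M$. Take unit *targets* $u_j\in\mathbb R^D$ and unit *keys* $r_j\in\mathbb R^M$. Abbreviate $h_j=h(\langle u_j,x_j\rangle)$, $q_j=q(x_j-u_j)$ and $p_j=p(x_j-u_j)$. Define

$$
H(X)=\sum_{j}(q_jh_j+Bp_j)+\sum_j a_j(x;u)\Big[h(\langle r_j,y\rangle)+(1-q_j)\,q(y-r_j)\,h_j\Big],\tag{2}
$$

$$
Q(X)=2\sum_{j>N/2}p_j,\qquad U_\beta(X)=H(X)+\beta Q(X)-\tfrac12\|X\|^2.
$$

An active link first draws $y$ to its key. This exposes the target for $x_j$. Once $x_j$ reaches the target, the gate closes and the key drops out. Put $B_0=h(1)-\frac12+B$.

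**Lemma 3.** *For $\beta\in[0,B]$, the unique maximizer of $U_\beta$ is $(u,0)$, with value $N(B_0+\beta)$. Moreover, $\max U_\beta-U_\beta\le CN\|\nabla U_\beta\|^2$ everywhere.*

**The losses.** Stage $s$ has targets $u_{s,j}$ common to all nodes and keys $r^i_{s,j}$ for node $i$. Call the corresponding functions $H_s^i$ and $Q_s$. With $X_s=\sqrt N\psi/\alpha_s$, set

$$
f^i(w,\psi)=\Phi_0(w)-\tfrac12\|\psi\|^2+\sum_{s=1}^S\frac{\alpha_s^2}{N}\Big[H^i_s(X_s)+\beta_sQ_s(X_s)-N(B_0+B)\Big].\tag{3}
$$

A summand is defined to be zero when $\alpha_s=0$.

**Lemma 4.** *There is an absolute $C_0>1$ such that, for all choices of the unit vectors:*

1. *$f^i$ and $\Phi_\star$ are $C_0$-smooth, and $f^i$ satisfies the PL inequality with $\mu=1/(C_0N)$.*
2. *$\Phi^i=\Phi_\star$. Neither $f^i(\cdot,0)$ nor the unique maximizer of $f^i(w,\cdot)$ depends on $i$.*
3. *$\frac1n\sum_i\|\nabla f^i-\nabla\bar f\|^2\le C_0/N$ everywhere.*
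4. *Both initial gaps in Assumption 1 are at most $C_0S$, and $\nabla_wf^i(0,0)=0$.*

### A.3 Hiding the keys

**Lemma 5.** *Let $r$ be uniform on the unit sphere of $\mathbb R^M$. A randomized player adaptively makes at most $m$ guesses $y$, each answered by $\langle r,y\rangle$. It also makes at most $m'$ requests $\gamma'\in[0,\gamma]$, each answered by $\gamma'r+\xi$ with fresh $\xi\sim\mathcal N(0,\varsigma^2I/M)$. If $64m\le M$ and $32m'\gamma^2\le\varsigma^2$, then some guess is within $1/2$ of $r$ with probability at most $e^{-M/64}$.*

Now partition the nodes into groups of size at most $\nu$. Draw all unit vectors in (3) independently and uniformly, except that nodes in the same group have the same keys. The oracle returns $\nabla f^i+(0,\xi)$, where $\xi$ is a fresh isotropic Gaussian with $\mathbb E\|\xi\|^2=\sigma_0^2$.

**Lemma 6.** *Let $J=1+\lfloor N\sigma_0^2/(64\nu)\rfloor$, $D\ge C\log(2nTSN)$ and $M\ge ND+64\nu J$. If $T\le SNJ/2$, then every algorithm has $\|\hat w_S-v_S\|>1/2$ with probability at least $1/2$.*

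## B Proof of Theorem 1

Take $L=1$ and a value of $k$ attaining $\rho$. Let $\eta\le c_0$, $m=\lceil C_1\kappa/\eta\rceil$ and $K=\lfloor T/m\rfloor$. Suppose first that $K\ge1$.

Let $e_j$ be the expectation of $E_{z_j}$ at the end of phase $j$, and put $\delta_j=\mathbb E\|z_j-z_j^+\|^2$. Let $\omega$ be the additive term in the last bound of Lemma 1. Testing the definition of $P(z_{j+1})$ at $z_j^+$ gives

$$
\mathbb EP(z_{j+1})\le\mathbb EP(z_j)-\delta_j+4e_j.\tag{4}
$$

Also, $\mathbb E\|z_{j+1}-z_j\|^2\le8e_j+2\delta_j$. By Lemma 1, phase $j+1$ therefore starts with expected potential at most $C(e_j+\delta_j)$. For a large absolute $C_1$,

$$
e_{j+1}\le\tfrac1{10}(e_j+\delta_j)+\omega.\tag{5}
$$

Strong convexity and Assumption 1 give $d_0(0)\ge g(0,0)-\Delta/2$ and $P(0)\le g(0,0)+\Delta$. Hence the initial potential is at most $2\Delta$, and $e_0\le2\Delta+\omega$.

Summing (4) gives $\sum\delta_j\le\Delta+4\sum e_j$. Summing (5) gives $\sum e_j\le\frac19\sum\delta_j+C(\Delta+K\omega)$. Together,

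$$
\frac1K\sum_{j<K}(\delta_j+e_j)\le C\kappa\Big(\frac{\Delta}{\eta T}+\zeta_k^2+\frac{\eta k\sigma^2}{n}\Big).\tag{6}
$$

With $\eta=\min\{c_0,\sqrt{n\Delta/(k\sigma^2T)}\}$, the right side is at most $C\mathcal R$.

The initial state has $\|z_0-z_0^+\|^2\le\Delta$ and potential at most $2\Delta$. If $K=0$, then $\kappa/(\eta T)\ge c$, so this state satisfies the same bound. We also use the initial state when $\mathcal R>\Delta$. This proves the first claim.

For the second claim, take the selected center $z=z_j$ and the state at the end of its phase, or the initial state if no phase was run. Give every node a copy of its group's adversary. This leaves $E_z$ unchanged. Run $T$ iterations with singleton groups, center $z$ and step-size $2\kappa\log\kappa/T\le c_0$. Lemma 1 gives

$$
\mathbb E\,E_z\le C\mathcal R/\kappa^2+C\kappa^2\sigma^2\log\kappa/T.
$$

The claim follows from $\|\nabla\Phi(w)\|\le2\|z-z^+\|+2\kappa\|w-z^+\|$ and $\|w-z^+\|^2\le4E_z$. ∎

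## C Proof of Theorem 2

Set $\kappa_0=2C_0^2$.

**The case $\kappa\ge\kappa_0$.** For $0<\epsilon^2\le L\Delta/C_0^2$, replace (3) by

$$
\frac{C_0\epsilon^2}{L}\,f^i\Big(\frac{Lw}{C_0\epsilon},\frac{L\psi}{C_0\epsilon}\Big).\tag{7}
$$

This multiplies gradients by $\epsilon$, and smoothness and PL constants by $L/C_0$. Let $N$ be the largest even integer at most $\kappa/C_0^2$. Set $S=\lfloor L\Delta/(C_0^2\epsilon^2)\rfloor$ and $\sigma_0=\sigma/\epsilon$. By Lemma 4, Assumptions 1–3 and properties 1–3 hold. The gradient variance across all nodes is at most $C\epsilon^2/\kappa$.

Use $k$ groups of size at most $\nu=\lceil n/k\rceil$. Lemma 6 applies whenever

$$
T\le c\max\Big\{\frac{\kappa L\Delta}{\epsilon^2},\ \frac kn\cdot\frac{\kappa^2L\Delta\sigma^2}{\epsilon^4}\Big\}.\tag{8}
$$

Lemma 2 then gives $\mathbb E\|\nabla\Phi(\hat w)\|^2\ge\epsilon^2/800$ on average over the instance, and hence for some fixed instance. This $\Phi$ is $L$-smooth, so $\|\nabla\Phi(w)\|\le3L\|w-w^+\|$. Therefore $\mathbb E\,\mathcal G(\hat w)\ge c\epsilon^2$ as well.

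We make two choices of $k$ and $\epsilon$.

First take $k=1$ and $\epsilon^2=c\min\{L\Delta,\kappa L\Delta/T\}$. Then (8) holds. All nodes are identical, so Assumption 4 holds too.

Second, if $\rho>0$, let $k$ be the smallest index with $\zeta_k^2\le\rho/2$. Take $\epsilon^2=c\min\{L\Delta,\kappa\rho\}$. The definition of $\rho$ gives $\sigma\sqrt{kL\Delta/(nT)}\ge\rho/2$, so (8) holds. Assumption 4 is verified as follows:

- For $k'\ge k$, supply our partition. Its groups consist of identical nodes.
- For $k'<k$, supply the partition with one group. Its variance is at most $C\epsilon^2/\kappa\le\rho/2<\zeta_{k'}^2$.

The larger of the two values of $\epsilon^2$ is at least $c\min\{L\Delta,\mathcal R\}$.

**The case $2\le\kappa<\kappa_0$.** Use one key per stage, let $\psi\in\mathbb R^M$, and put $y_s=\psi/\alpha_s$. For a small absolute $\theta>0$, replace (3) by

$$
\theta\Phi_0(w)-\tfrac12\|\psi\|^2+\sum_s\alpha_s^2\Big[h(\langle r^i_s,y_s\rangle)-h(1)+\tfrac12+\theta\beta_s\,q(y_s-r_s^i)-\theta B\Big].\tag{9}
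$$

Both $W_r$ and $q(\cdot-r)$ are maximized at $r$, so $\Phi^i=\theta\Phi_\star$. The value at $\psi=0$ does not involve the keys. The initial gaps are at most $CS$, and the initial model gradient is zero. The functions of $y_s$ in (9) are $1$-tame in the sense of Appendix D.4. The argument there shows that (9) is $C$-smooth and has gradient variance at most $C$ across nodes.

The Hessian in $\psi$ is within $1/8+C\theta\le1/4$ of $-I$. This gives property 4 and $\frac34$-strong concavity. Replace $w$ by $\theta'w$ for a small absolute $\theta'>0$. The losses become $(5/4+C\theta')$-smooth, so we can make both them and $\Phi$ $\frac32$-smooth. The condition number is then $2$, and the gradient bound of Lemma 2 changes only by an absolute factor.

As shown at the end of Appendix D.6, the conclusion of Lemma 6 holds for (9) when $T\le SJ$, with $N=1$ in the definition of $J$. Rescale as in (7) with $3/2$ in place of $C_0$, and take $S=\lfloor cL\Delta/\epsilon^2\rfloor$. Since $\kappa$ is bounded by an absolute constant, (8) and the two choices above apply with adjusted constants. ∎

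## D Proof of Useful Lemmas

### D.1 Proof of Lemma 1

Use the inner product with $\|\Psi\|^2=\sum_G\frac{|G|}n\|\psi^G\|^2$. The $G$-component of $\nabla_\Psi g$ is then $\nabla_\psi f^G(w,\psi^G)$. By Jensen's inequality, $g$ is $1$-smooth. The algorithm's estimate of $\nabla g$ has variance at most

$$
\frac{\sigma^2}n+\sum_G\frac{|G|}{n}\frac{\sigma^2}{|G|}\le\frac{2k\sigma^2}n.
$$

In each group, the squared norm of the mean gradient is the mean squared norm minus the variance. Assumptions 3 and 4 thus give

$$
\|\nabla_\Psi g\|^2\ge2\mu(\Phi-g)-\zeta_k^2.\tag{10}
$$

Both $F_z(\cdot,\Psi)$ and $\Phi+\|\cdot-z\|^2$ are $1$-strongly convex. Let $\bar w$ minimize the former. Then $\frac12\|w-\bar w\|^2\le F_z-d_z$, and

$$
\tfrac12\|z^+-\bar w\|^2\le F_z(z^+,\Psi)-d_z\le P(z)-d_z.
$$

These two inequalities give the first claim.

Strong convexity also makes $\bar w$ and $z^+$ $C$-Lipschitz in $(z,\Psi)$. By Danskin's theorem, $E$ is $C$-smooth jointly in $(w,\Psi,z)$. Since $E\ge0$, we have $\|\nabla E\|^2\le CE$. The quadratic upper bound in $z$ and Young's inequality give the second claim.

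For the last claim, write $A=\nabla_wF_z$, $V=\nabla d_z=\nabla_\Psi g(\bar w,\Psi)$ and $\nabla_\Psi F_z=V+e$. Then $\|e\|\le\|w-\bar w\|\le\|A\|$. The gradient of $E_z$ is $(A,e-V)$, and the mean update direction is $(-2A,V+e)$. Their inner product is

$$
-2\|A\|^2+\|e\|^2-\|V\|^2\le-\|A\|^2-\|V\|^2.
$$

Strong convexity gives $\|A\|^2\ge2(F_z-d_z)$. Applying (10) at $\bar w$ gives $\|V\|^2\ge2\mu(P(z)-d_z)-\zeta_k^2$. For small $c_0$, one iteration therefore satisfies

$$
\begin{aligned}
\mathbb E\,E_z^{\rm new}&\le E_z-\tfrac\eta2(\|A\|^2+\|V\|^2)+C\eta^2k\sigma^2/n\\
&\le(1-\eta\mu)E_z+\tfrac\eta2\zeta_k^2+C\eta^2k\sigma^2/n.
\end{aligned}
$$

Iterating proves the claim. ∎

### D.2 Proof of Lemma 2

The function $\Phi_0$ is a sum of $C$-smooth functions of separate blocks, and at most one gate is active. This proves smoothness. The total coefficient of each $-h(\langle v_s,w_s\rangle)$ in $\Phi_\star$ lies in $[0,1]$. Hence $\Phi_\star\ge-SB$ and $\Phi_\star(0)\le0$.

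Let $s$ be the first index with $\|w_s-v_s\|>1/8$. The gradient of $-\Phi_\star$ in $w_{<s}$ is that of $\sum_{l<s}W_{v_l}(w_l)$ plus a nonnegative multiple of $v_{<s}-w_{<s}$. If $\|w_{<s}-v_{<s}\|\ge1/16$, then (1) bounds its norm below by $7/128>1/20$.

Otherwise $b(w_{<s}-v_{<s})=1$. The gradient in $w_s$ is then $\nabla W_{v_s}(w_s)$, whose norm is at least $7/64$. ∎

### D.3 Proof of Lemma 3

Since $a_j\le1-p_j$ and $0\le h\le B$, the terms of (2) with index $j$ sum to at most $h_j+B$. Therefore

$$
U_\beta(X)\le\sum_jW_{u_j}(x_j)-\tfrac12\|y\|^2+N(B+\beta).\tag{11}
$$

If $\|x_j-u_j\|\le1/8$ for all $j$, the two sides have the same value and gradient. The right side is $\frac78$-strongly concave with maximizer $(u,0)$. This identifies the maximizer of $U_\beta$ and proves the PL inequality at such points.

Otherwise, let $j$ be the first index with $\|x_j-u_j\|>1/8$. We show that $\|\nabla U_\beta\|\ge1/20$ by applying (1) in the first of the following cases that occurs.

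1. *$\|x_{<j}-u_{<j}\|\ge1/16$.* The gradient in $x_{<j}$ is that of $\sum_{l<j}W_{u_l}(x_l)$ plus a nonnegative multiple of $u_{<j}-x_{<j}$, since the bracket in (2) is nonnegative.
2. *$\|x_j-u_j\|\le1/4$.* Now $a_j=1-p_j$ locally, and $1-q_j$ vanishes with its gradient. The gradient in $x_j$ is
$$\nabla W_{u_j}(x_j)+\big(B-h(\langle r_j,y\rangle)+2\beta\mathbf 1_{j>N/2}\big)\nabla p_j.$$
The coefficient of $\nabla p_j$ is nonnegative, and $\|x_j-u_j\|>1/8$.
3. *$\|y-r_j\|\ge1/4$.* Now $a_j=1$ locally. The gradient in $y$ is $\nabla W_{r_j}(y)+(1-q_j)h_j\nabla q(y-r_j)$.
4. *None of the above.* Locally $a_j=q(y-r_j)=1$ and $p_j=0$. The gradient in $x_j$ is $\nabla W_{u_j}(x_j)$, and $\|x_j-u_j\|>1/4$.

Finally, $H+\beta Q\ge0$. It consists of $N$ terms on separate blocks and at most one active gated term, all with bounded gradients. Hence $\|\nabla(H+\beta Q)\|\le C\sqrt N$, and

$$
\max U_\beta-U_\beta\le CN+\tfrac12\|X\|^2\le CN+\|\nabla U_\beta\|^2\le CN\|\nabla U_\beta\|^2.\qquad∎
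$$

### D.4 Proof of Lemma 4

If all $\alpha_s$ vanish, then $f^i=\Phi_0-\frac12\|\psi\|^2$. Otherwise exactly one is positive, and

$$
f^i=\Phi_0+\frac{\alpha_s^2}N\big[U_{\beta_s}(X_s)-N(B_0+B)\big].
$$

This rescaling preserves the PL constant. Lemma 3 gives the PL claim, the common maximizer and $\Phi^i=\Phi_\star$.

Since $H_s^i(0)=h(0)$ and $Q_s(0)=0$, the function $f^i(\cdot,0)$ does not involve the keys. Near $w=0$ it is $\frac12\|w\|^2$ plus a constant of size at most $C$. With Lemma 2, this proves items 2 and 4.

For smoothness, call a smooth function $F(X)$ *$R$-tame* if

$$
|F|,\ \|\nabla F\|,\ \|\nabla^2F\|\le C,\qquad |\langle X,\nabla F\rangle|,\ \|\nabla^2F\,X\|\le CR,\qquad|X^\top\nabla^2F\,X|\le CR^2.
$$

Sums and products of boundedly many $R$-tame functions are $R$-tame.

Each factor in (2) depends on an orthogonal projection of $X$. Its derivatives vanish unless that projection has norm at most $C$, or at most $C\sqrt N$ for the factor $b$. Consequently, $Q$ and the first sum in (2) are sums of $1$-tame functions of separate blocks. The second sum is $\sqrt N$-tame, because at most one gate is active. It follows that $N^{-1}H(\sqrt N\,\cdot)$ and $N^{-1}Q(\sqrt N\,\cdot)$ are $1$-tame.

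For a $1$-tame $F$, put $F^\sharp(\alpha,\psi)=\alpha^2F(X)$ with $X=\psi/\alpha$. Then

$$
\nabla_\psi F^\sharp=\alpha\nabla F,\qquad\partial_\alpha F^\sharp=\alpha\big(2F-\langle X,\nabla F\rangle\big).\tag{12}
$$

Its second derivatives are

$$
\nabla^2F,\qquad\nabla F-\nabla^2F\,X,\qquad2F-2\langle X,\nabla F\rangle+X^\top\nabla^2F\,X,
$$

all of which are bounded. Extended by zero at $\alpha=0$, the function $F^\sharp$ is therefore bounded on $0\le\alpha\le1$. Its gradient is bounded, $C$-Lipschitz, and zero at $\alpha=0$.

Composing with $\alpha_s(w)$ and multiplying by $\beta_s(w)$ preserves these bounds. Thus each summand of (3) is $C$-smooth. For any two points, at most two summands have a nonzero gradient at one of them. Hence $f^i$ is $C$-smooth.

The keys occur only in the second sum of (2). After normalization, that sum satisfies $|F|+\|\nabla F\|+|\langle X,\nabla F\rangle|\le C/\sqrt N$. By (12), it contributes at most $C/\sqrt N$ to $\nabla f^i$. This proves item 3. ∎

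### D.5 Proof of Lemma 5

We use the cap bound $\Pr(\langle r,e\rangle\ge t)\le e^{-Mt^2/2}$ for a fixed unit vector $e$ and $0\le t<1$ (Ball, 1997, Lemma 2.2).

An answer $\gamma'r+\xi$ can be simulated from $\gamma r+\xi'$ by scaling and adding independent Gaussian noise. We may therefore give the player $m'$ observations $\gamma r+\xi'$ at the start, in place of its requests. Let $\Pr_0$ be the law under which these observations are pure noise. The likelihood ratio of the true law to $\Pr_0$ has second moment $\exp(m'\gamma^2M/\varsigma^2)\le e^{M/32}$. If $m'=0$, the two laws coincide.

Under $\Pr_0$, orthonormalize the guesses to obtain $e_1,\dots,e_m$, adding arbitrary directions when needed. Each $e_t$ depends only on the preceding coefficients $\langle r,e_l\rangle$ and on independent randomness. Given these, the remaining component of $r$ is uniform on a sphere in the orthogonal complement. By induction, $(\langle r,e_t\rangle)_{t\le m}$ has the law of the first $m$ coordinates of $r$.

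A successful guess forces this vector to have norm at least $\sqrt3/2$. It then has inner product at least $\sqrt3/4$ with some member of a fixed $\frac12$-net of the unit sphere of $\mathbb R^m$. Such a net can be chosen with at most $5^m$ points. Hence

$$
\Pr{}_0(\text{success})\le5^me^{-3M/32}\le e^{-M/16}.
$$

By Cauchy–Schwarz, $\Pr(\text{success})\le(e^{M/32}e^{-M/16})^{1/2}=e^{-M/64}$. ∎

### D.6 Proof of Lemma 6

Order the pairs $(s,j)$ with $s\le S$ and $j\le N/2$ lexicographically. Assign an *epoch* of $J$ consecutive iterations to each pair. In epoch $(s,j)$, call the following vectors *protected* for node $i$:

$$
v_{s'}\ \ (s'\ge s),\qquad u_{s,j'}\ \ (j'\ge j),\qquad r^i_{s,j}.
$$

**A truncated oracle.** Define a truncated loss for this epoch by replacing with zero every cutoff $p,q,b$ whose argument involves a protected vector. All later stages vanish, as do $Q_s$ and all later links of stage $s$. The gate $\alpha_s$ becomes $\alpha=b(w_{<s}-v_{<s})$.

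The truncated loss depends only on vectors from earlier stages, vectors from earlier links of stage $s$, and the current key $r=r^i_{s,j}$. The current key occurs only in the term

$$
\frac{\alpha^2}N\,b(x_{<j}-u_{s,<j})\,h(\langle r,y\rangle),\qquad(x,y)=\sqrt N\psi/\alpha.\tag{13}
$$

By (12), the truncated gradient is the sum of $\gamma'r$, placed in the last block of $\psi$, and a remainder. Here $0\le\gamma'\le N^{-1/2}$. Both $\gamma'$ and the remainder depend on $r$ only through $\langle r,y\rangle$. When $\alpha=0$, the gradient does not depend on $r$.

Call a query *quiet* if both of the following hold:

- $\|w_{s'}-v_{s'}\|>1/2$ for all $s'\ge s$.
- Either $\alpha=0$, or $\|y-r\|>1/2$ and $\|x_{j'}-u_{s,j'}\|>1/2$ for all $j'\ge j$.

At a quiet query, the true and truncated gradients agree. Indeed, if $\alpha>0$, the two losses agree in a neighborhood. If $\alpha=0$, stage $s$ has zero gradient in both losses, and the other terms agree in a neighborhood.

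Run the algorithm with the truncated oracle of each epoch, using the same seed and noise as in the true run. If all queries of the truncated run are quiet, induction shows that the two runs coincide. It suffices to analyze the truncated run.

**The common vectors.** In epoch $(s,j)$, the queries and the values of $\alpha$ are independent of the protected $v_{s'}$ and $u_{s,j'}$. A uniform unit vector in $\mathbb R^D$ is within $1/2$ of a given point with probability at most $e^{-3D/8}$, by the cap bound. The output is independent of $v_S$. The total probability of violating one of these conditions, or of having $\|\hat w_S-v_S\|\le1/2$, is therefore at most

$$
\big(nT(S+N)+1\big)e^{-3D/8}\le1/4.
$$

**The keys.** Fix an epoch and a group. Condition on all randomness except that group's current key $r$ and the last block of its noise during this epoch. The earlier transcript is then fixed, and $r$ is still uniform. The other groups' answers during the epoch are fixed functions of their queries.

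By (13), the epoch can be simulated by a player in Lemma 5 whose guesses are the vectors $y$ queried by this group. It makes at most $\nu J$ guesses. It needs at most $\nu(J-1)$ requests, since the last iteration's answers do not affect those guesses. We have $\gamma^2=1/N$, and $\varsigma^2\ge\sigma_0^2/2$ because $M\ge ND$. Thus

$$
32\nu(J-1)\gamma^2\le\sigma_0^2/2\le\varsigma^2,
$$

and Lemma 5 applies. A union bound over groups and epochs gives failure probability at most $nSNe^{-M/64}\le1/4$. This proves the lemma.

**The instance (9).** Use one epoch per stage, and protect $v_{s'}$ for $s'\ge s$ together with $r_s^i$. Truncation removes $q(y_s-r_s^i)$, and with it $\beta_s$. The current key occurs only in $\alpha^2h(\langle r,\psi/\alpha\rangle)$. This is (13) with $N=1$ and no $x$ blocks. The same argument therefore applies for $T\le SJ$. ∎

## References

- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.
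- Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
- Chen, S., Zheng, Q., Long, Q., and Su, W. (2021). A theorem of the alternative for personalized federated learning. arXiv:2103.01901.
- Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*.
- Even, M., Massoulié, L., and Scaman, K. (2022). Sample optimality and all-for-all strategies in personalized federated and collaborative learning. arXiv:2201.13097.
- Li, H., Tian, Y., Zhang, J., and Jadbabaie, A. (2021). Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*.
- Nouiehed, M., Sanjabi, M., Huang, T., Lee, J., and Razaviyayn, M. (2019). Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*.
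- Pan, S. and Li, J. (2026). Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799.
- Reisizadeh, A., Farnia, F., Pedarsani, R., and Jadbabaie, A. (2020). Robust federated learning: The case of affine distribution shifts. arXiv:2006.08907.
- Sharma, P., Panda, R., Joshi, G., and Varshney, P. (2022). Federated minimax optimization: Improved convergence analyses and algorithms. arXiv:2203.04850.
- Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Wu, W., Zhang, H., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., and Lin, Z. (2026). Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229.
- Yang, J., Orvieto, A., Lucchi, A., and He, N. (2022). Faster single-loop algorithms for minimax optimization without strong concavity. arXiv:2112.05604.
- Yashwanth, M., Ghosh, S., Bulusu, S., and Chakraborty, A. (2026). Personalized projected ascent for federated Stackelberg optimization. arXiv:2610.21295.
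- Yue, P., Fang, C., and Lin, Z. (2023). On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*.
- Zhang, J., Xiao, P., Sun, R., and Luo, Z.-Q. (2020). A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS*.
- Zhang, S., Wu, Q., and Yang, J. (2026). Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.
- Zhang, S., Yang, J., Guzmán, C., Kiyavash, N., and He, N. (2021). The complexity of nonconvex-strongly-concave minimax optimization. *UAI*.
- Zhou, Q. (2026). Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.
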